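# An evaluation staircase for the global optimization of nearly low-rank incoherent landscapes

Claude

*Autonomous unpublished manuscript*

**Low-rank optimizers such as EVOLER sample a few fibres of an objective, reconstruct the rest and search near the predicted minimum. How accurate such methods can be when the rank is only approximately low has been unclear. Here we determine the answer for objectives on an $N^d$ grid that lie within entrywise distance $\eta$ of a tensor of fixed Tucker rank and fixed incoherence parameter $K\ge16$. For $1\le k<d$ and any budget well between $N^k$ and $N^{k+1}$ evaluations, the best guaranteed error is $K^{(d-k)/2}\eta$, up to a factor of 42. At rank two or more, samples chosen in advance lose a further factor of order $\sqrt K$. For $k=1$, a number of adaptive evaluations independent of $N$ recovers this factor. For matrices with $K$ at most a small power of $N$, the law persists up to logarithmic rank and fails beyond it. The lower bounds are unconditional and allow randomization. The upper bounds count evaluations, not running time.**

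Li et al. [1] introduced EVOLER, which learns a low-rank representation of an objective from $O(N)$ structured samples and then runs an evolutionary search near its minimum. Their guarantee depends on the ratio $\Delta f/\Delta E$. Here $\Delta f$ is the gap between the global optimum and the next local optimum, and $\Delta E$ is the residual of the representation. They ask whether the requirements on the objective can be relaxed. We study a quantitative form of this question: how large must the ratio of gap to residual be for *any* method with a given budget to succeed?

Earlier work covers neighbouring cases. Cross approximation of matrices amplifies entrywise error by at most $(r+1)^2$ at rank $r$ [3], or by $O(r)$ with extra rows and columns [4]. These bounds presuppose pivots of maximal volume and do not count the evaluations needed to find them. Sampled decompositions of incoherent matrices and tensors have spectral or Frobenius guarantees [5,6], and adaptive sampling completes exactly low-rank incoherent tensors from few entries [7]. Optimization of smooth functions of exact rank one is studied in ref. 8. The closest results concern misspecified linear bandits, where the error is amplified by about $\sqrt r$ [9,10]. In that setting the features are known, whereas a low-rank optimizer must learn them.

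In this article we give matching upper and lower bounds with unknown factors, for every tensor order and across the polynomial budgets up to exhaustive search. To our knowledge, such bounds were not known even for matrices. The optimal error is a staircase: up to constants, it improves only when the budget passes an integer power of $N$.

The main new tool is an interpolation formula that is exact on two different low-rank models at once. We combine it with sampling at the point of greatest disagreement, as in eluder-dimension arguments [11]. The number of rounds is bounded using Barvinok's tensor-power lifting [12] and the determinant criterion of optimal design [13].

## Guaranteed optimization with a low-rank representation

### Nearly low-rank landscapes

Consider a constant $N\times N$ matrix with one entry lowered by $\Delta f$. It has rank at most two, and its root-mean-square distance from a constant matrix is $\Delta f/N$. Nevertheless, finding its minimum takes order $N^2$ evaluations. This familiar obstruction [2] shows that a useful guarantee needs incoherent factors and more than root-mean-square control of the residual. We measure the residual entrywise.

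Write $[N]=\{1,\dots,N\}$ and $\|v\|_2^2=N^{-1}\sum_i v(i)^2$. A subspace $V\subseteq\mathbb R^N$ is **$K$-flat** if
$$\|v\|_\infty^2\le K\|v\|_2^2\qquad\text{for all }v\in V.$$
An $r$-dimensional subspace of coherence $\mu$, in the sense of ref. 2, is $\mu r$-flat.

Let $\mathcal L(r,K)$ be the union of the spaces $V_1\otimes\cdots\otimes V_d$ in which each $V_j$ is $K$-flat and has dimension at most $r$. This set is closed. For an objective $F:[N]^d\to\mathbb R$, put
$$\eta(F)=\min_{L\in\mathcal L(r,K)}\|F-L\|_\infty .$$

### Error amplification

An algorithm knows $d,N,r,K$, but not $\eta(F)$ or the subspaces. It has **amplification $A$** if, for every $F$, its output $\hat x$ satisfies
$$F(\hat x)-\min F\le A\,\eta(F)$$
with probability at least $2/3$.

Let $A(q)$ be the infimum of the amplifications of randomized adaptive algorithms using at most $q$ evaluations. Let $A_0(q)$ be the same quantity when all evaluation points are chosen before any value is seen. Throughout,
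$$d\ge2,\qquad 1\le k\le d-1,\qquad 16\le K\le N,\qquad 1\le r\le K.$$

## Results

### The staircase

**Theorem 1.** There is a constant $C=C(d,r,K)$ such that
$$A(q)\ge K^{(d-k)/2}\quad\text{if } q+1\le 2^{-d}N^{k+1},$$
$$A(q)\le 42\,K^{(d-k)/2}\quad\text{if } q\ge CN^k.$$
The lower bound already holds at rank one. The algorithm for the upper bound reconstructs all of $F$ with entrywise error at most $21K^{(d-k)/2}\eta(F)$, with probability at least $2/3$.

For fixed $d,r,K$ and large $N$, raising the budget from $CN$ to $N^{1.99}$ therefore gains at most an absolute constant factor. Finding one nearly optimal point and reconstructing the whole landscape obey the same law.

The theorem also locates the gap needed for exact optimization. Suppose that the minimizer is unique and that the two smallest entries differ by at least $g\,\eta(F)$.

- If $g>42K^{(d-k)/2}$, then $CN^k$ evaluations find the minimizer.
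- If $g\le\frac34K^{(d-k)/2}$, the instances used in the proof satisfy this promise, so $\Omega_d(N^{k+1})$ evaluations are necessary.

Since $\Delta f$ is at least the gap between the two smallest entries, the second statement also holds for a promise on $\Delta f$. It applies to both stages of EVOLER together. Off-grid evaluations do not help, because the instances can be extended to be constant on grid cells.

For example, take $d=30$, $N=20$, $K=16$ and $k=14$. The construction gives nearly rank-one landscapes with $\Delta f/\eta>3\times10^9$. By equation (4) below, any method using $10^{10}$ evaluations has average success probability below $0.05$ on them.

### The value of adaptive sampling

**Theorem 2.** Let $r\ge2$. If $CN^k\le q\le4^{-d-1}N^{k+1}$, then
$$A_0(q)=\Theta_d\big(K^{(d-k+1)/2}\big).$$
However, $CN^k$ non-adaptive evaluations followed by $CN^{k-1}$ adaptive ones achieve amplification $O_d(K^{(d-k)/2})$.

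Any attention subspace computed from $O(N)$ samples chosen in advance thus has a centre with worst-case error at least of order $K^{d/2}\eta$. Reducing this to order $K^{(d-1)/2}\eta$, for large $K$, takes order $N^2$ samples of the same kind. A number of adaptive evaluations independent of $N$ achieves the same reduction.

### A transition at logarithmic rank

**Theorem 3.** Fix $d$ and $\alpha\in(k,k+1)$. Suppose that $N$ is sufficiently large and $K\le N^{(\alpha-k)/(3d)}$. Put $\lambda=\max(2,r/\ln N)$. Then
$$A(N^\alpha)=O\big(\sqrt{\lambda\ln\lambda}\;K^{(d-k)/2}\big).$$
For $d=2$, moreover,
$$A(N^\alpha)=\Omega\big(\sqrt{\lambda K}\big).$$
The implied constants depend only on $d$ and $\alpha$.

In this range, the staircase therefore persists for $r=O(\log N)$ in every dimension. For matrices, Theorem 3 determines the optimal amplification at every rank up to a factor $O(\sqrt{\ln\lambda})$. In particular, the amplification is $O(\sqrt K)$ if and only if $r=O(\log N)$.

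## Discussion

These results show how far a guarantee of the EVOLER type can be improved at fixed rank. With a budget linear in $N$, adaptivity reduces the necessary ratio of gap to residual from order $K^{d/2}$ to order $K^{(d-1)/2}$. No choice of reconstruction or evolutionary operator does better. Each further factor $\sqrt K$ costs a factor of order $N$ in evaluations.

The bounds are worst-case statements and assume no smoothness between grid points. Our constant $C$ is exponential in $rd$ and has not been optimized. We claim no efficient running time, and minimizing even an explicitly factored tensor is NP-hard when its order grows [14]. Two questions remain open: the factor $\sqrt{\ln\lambda}$ for matrices, and the optimal amplification for $d\ge3$ at superlogarithmic rank.

## Methods

### Sampling norming sets

The *norm* of a functional $v\mapsto\sum_l c_lv(l)$ means $\sum_l|c_l|$. An index $i$ is **$\Lambda$-covered by $J$ in $V$** if some functional supported on $J$, of norm at most $\Lambda$, agrees on $V$ with evaluation at $i$. By duality, this is equivalent to
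$$|v(i)|\le\Lambda\max_{l\in J}|v(l)|\qquad\text{for all }v\in V.$$
The set $J$ is **$\kappa$-norming** for $V$ if it $\kappa$-covers every index.

We use the matrix Chernoff bound [15]. Let $X_i$ be independent positive semidefinite $m\times m$ matrices of operator norm at most $R$, with $\sum_i\mathbb EX_i\succeq\nu\,\mathrm{Id}$. For $0<\delta<1$,
$$\Pr\Big\{\lambda_{\min}\Big(\sum_iX_i\Big)\le(1-\delta)\nu\Big\}\le m\,e^{-\delta^2\nu/(2R)}.\tag{1}$$

The following consequence is standard [16]. Set
$$\kappa=\sqrt{Kd/(d-1)},\qquad s=\lceil2d^2K\ln(3dr)\rceil.$$

**Lemma 1.** Let $V_1,\dots,V_d$ be $K$-flat and of dimension at most $r$. Form each $I_j$ from $s$ independent uniform indices. With probability at least $2/3$, every $I_j$ is $\kappa$-norming for $V_j$.

*Proof.* Let $u(i)$ list the values at $i$ of a basis of $V_j$ that is orthonormal for $\|\cdot\|_2$. Then $|u(i)|^2\le K$ and $\mathbb E\,u(i)u(i)^\top=\mathrm{Id}$. Apply (1) with $\delta=1/d$. Except with probability $1/(3d)$, the sample mean of $v^2$ is at least $(1-1/d)\|v\|_2^2$ for all $v\in V_j$. Flatness and a union bound finish the proof. ∎

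### Bounding the number of uncovered indices

For an integer $\ell\ge1$, put $D_\ell=\binom{r+\ell-1}{\ell}$.

**Lemma 2.** Let $\dim V\le r$, let $I$ be $\kappa$-norming for $V$, and suppose that $\Lambda^{2\ell}\ge8D_\ell$. Starting from $J=I$, add indices one at a time. At most $2\ell D_\ell\log_2\kappa$ of them fail to be $\Lambda$-covered by the current $J$ when they are added.

*Proof.* We may assume $r'=\dim V\ge1$. Let $u(i)\in\mathbb R^{r'}$ list the values of a basis at $i$, and put $P_J=\operatorname{conv}\{\pm u(i):i\in J\}$. The norming property gives $P_I\subseteq P_J\subseteq\kappa P_I$ and shows that $P_I$ has non-empty interior.

Let $\phi(z)\in\mathbb R^D$ list the monomials of degree exactly $\ell$ in $z\in\mathbb R^{r'}$, so that $D\le D_\ell$. Define
$$\Psi(P)=\max_\omega\ \det\int\phi\phi^\top d\omega,$$
where $\omega$ ranges over probability measures on $P$. This quantity is monotone in $P$. Also $\Psi(P_I)>0$ and $\Psi(\kappa P_I)=\kappa^{2\ell D}\Psi(P_I)$. It therefore suffices to show that adding an uncovered index at least doubles $\Psi(P_J)$.

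Suppose that $i$ is uncovered, and put $z=u(i)$. There is a linear form $f$ with $|f|\le1$ on $P_J$ and $f(z)>\Lambda$. Write $f^\ell=\langle c,\phi\rangle$, and let $M$ be an optimal moment matrix for $P_J$. Then $c^\top Mc\le1$, so Cauchy–Schwarz gives
$$\sigma:=\phi(z)^\top M^{-1}\phi(z)\ge f(z)^{2\ell}\ge8D.$$
Mix the optimal measure with a point mass at $z$ of weight $w=1/(2D)$. The determinant is multiplied by
$$(1-w)^{D-1}(1-w+w\sigma)\ge\tfrac12\cdot4=2.\qquad∎$$

### Interpolating two models at once

Consider tensors of order $n\ge2$ and index sets $I_j\subseteq J_j$. The **cross** $X(J)$ consists of the points $x$ with $x_j\in J_j$ for all but at most one $j$. We use two evaluation sets, each with an associated constant:
$$\Omega_1=X(J),\qquad \rho_1=(1+\Lambda)\kappa^{n-1}\sum_{a=0}^{n-1}(\Lambda/\kappa)^a,$$
$$\Omega_2=X(I)\cup\prod_jJ_j,\qquad \rho_2=\Lambda^n+(1+\Lambda)\kappa^{n-1}\sum_{a=0}^{n-1}\Lambda^a.$$

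The difference of two tensors with flat factors need not have flat factors, so norming cannot be applied to it directly. The next lemma avoids this difficulty.

**Lemma 3.** Let $L\in\bigotimes_jV_j$ and $G\in\bigotimes_jV'_j$. Suppose that each $I_j$ is $\kappa$-norming for $V'_j$, and that each $x_j$ is $\Lambda$-covered by $J_j$ in $V_j$. For either pair $(\Omega,\rho)$ above,
$$|G(x)-L(x)|\le\rho\max_\Omega|G-L|.$$

*Proof.* In mode $j$, let $e_j$ be evaluation at $x_j$. Choose two further functionals:

- $\pi_j$, supported on $J_j$, of norm at most $\Lambda$, and equal to $e_j$ on $V_j$;
- $p_j$, supported on $I_j$, of norm at most $\kappa$, and equal to $e_j$ on $V'_j$.

Writing tensor products by juxtaposition, set
$$\Phi_1=\sum_{j=1}^n\pi_1\cdots\pi_{j-1}\,e_j\,p_{j+1}\cdots p_n-\sum_{j=1}^{n-1}\pi_1\cdots\pi_j\,p_{j+1}\cdots p_n.\tag{2}$$

On $L$ we may replace $e_j$ by $\pi_j$. The sums then cancel except for $\pi_1\cdots\pi_nL=L(x)$. On $G$ we may replace $e_j$ by $p_j$. The sums then cancel except for $p_1\cdots p_nG=G(x)$. Thus $\Phi_1(G-L)=G(x)-L(x)$. The functional $\Phi_1$ is supported on $\Omega_1$ and has norm at most $\rho_1$, which proves the first case.

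For the second case, replace each evaluation in $\pi_j$ by its covering functional on $I_j$ in $V'_j$. This gives a functional $\tilde\pi_j$ supported on $I_j$, of norm at most $\Lambda\kappa$, that equals $\pi_j$ on $V'_j$. Set
$$\Phi_2=\pi_1\cdots\pi_n+\sum_{j=1}^n\tilde\pi_1\cdots\tilde\pi_{j-1}\,(e_j-\pi_j)\,p_{j+1}\cdots p_n.$$
Every term of the sum vanishes on $L$, so $\Phi_2L=L(x)$. On $G$, replace $\tilde\pi_j$ by $\pi_j$ and $p_j$ by $e_j$. The expression then telescopes to $G(x)$. Finally, $\Phi_2$ is supported on $\Omega_2$ and has norm at most $\rho_2$. ∎

### Reconstructing the landscape

Fix one of the two pairs $(\Omega,\rho)$. Let $\mathcal G$ consist of all tensors that lie in some product of subspaces for which the sets $I_j$ are $\kappa$-norming. Start with $J_j=I_j$, and repeat the following steps for $T$ rounds.

1. Evaluate $F$ on the current $\Omega$, and put $\operatorname{err}(G)=\max_\Omega|G-F|$.
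2. For every $x$, form
$$f^-(x)=\inf_{G\in\mathcal G}\big[G(x)+\rho\operatorname{err}(G)\big],\qquad f^+(x)=\sup_{G\in\mathcal G}\big[G(x)-\rho\operatorname{err}(G)\big].$$
3. Select a point $x$ maximizing $f^+(x)-f^-(x)$, and call this maximum the *width* of the round. Add $x_j$ to $J_j$ for every $j$.

Return $\hat F=(f^++f^-)/2$ from a round of least width.

The quantities in step 2 are finite. Indeed, $\rho\ge\kappa^{n-1}$, and norming in $n-1$ modes gives
$$|G(x)|\le\kappa^{n-1}\big(\max_\Omega|F|+\operatorname{err}(G)\big).$$

**Lemma 4.** Let $\|F-L\|_\infty\le\eta$, where $L\in\bigotimes_jV_j$, $\dim V_j\le r$, and each $I_j$ is $\kappa$-norming for $V_j$. Suppose that either

- $\Lambda^{2\ell}\ge8D_\ell$ and $T=\lfloor2n\ell D_\ell\log_2\kappa\rfloor+1$; or
- $\Lambda=\kappa$ and $T=1$.

Then $\|\hat F-F\|_\infty\le(2\rho+1)\eta$.

*Proof.* We have $L\in\mathcal G$ and $\operatorname{err}(L)\le\eta$. Hence, in every round and at every point,
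$$f^-(x)-\rho\eta\le L(x)\le f^+(x)+\rho\eta.\tag{3}$$

In some round, every coordinate of the selected point $x$ is already $\Lambda$-covered. This follows from Lemma 2 in the first case and from norming in the second. In that round, Lemma 3 gives
$$|G(x)-L(x)|\le\rho\big(\operatorname{err}(G)+\eta\big)\qquad\text{for all }G\in\mathcal G.$$
Consequently $f^+(x)\le L(x)+\rho\eta$ and $f^-(x)\ge L(x)-\rho\eta$, so the width is at most $2\rho\eta$.

The returned round has no larger width. By (3), its midpoint is within $2\rho\eta$ of $L$ everywhere. ∎

### Upper bounds

Choose $L\in\mathcal L(r,K)$ attaining $\eta=\eta(F)$, and draw the sets of Lemma 1 once. Put $n=d-k+1$. For each of the $N^{k-1}$ settings of the first $k-1$ coordinates, reconstruct the resulting section of order $n$.

All these sections of $L$ lie in $V_k\otimes\cdots\otimes V_d$. The single event of Lemma 1 therefore makes Lemma 4 applicable to all of them. Output a minimizer of $\hat F$, whose optimization error is at most $2\|\hat F-F\|_\infty$.

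The evaluation sets grow from round to round, and $|J_j|\le s+T$. With $\Omega_1$, the total number of evaluations is thus at most
$$n(s+T)^{n-1}N^k.$$
We also use $\kappa\ge4$ and $\kappa^{n-1}\le\sqrt e\,K^{(d-k)/2}$.

**Theorem 1.** Take $\Omega_1$, $\Lambda=2$ and $\ell=r+2$. Then $D_\ell=\binom{2r+1}{r+2}\le4^r$, so $\Lambda^{2\ell}\ge8D_\ell$. Moreover $\rho_1\le6\kappa^{n-1}$, which gives
$$\|\hat F-F\|_\infty\le\big(12\sqrt e\,K^{(d-k)/2}+1\big)\eta\le21K^{(d-k)/2}\eta.$$
We may take $C=d(s+T)^d$, using the value of $T$ for $n=d$, which is $O(dr4^r\log K)$.

**Theorem 2.** With $\Omega_1$, $\Lambda=\kappa$ and $T=1$, the algorithm is non-adaptive and
$$\rho_1\le2n\kappa^n=O_d(K^{(d-k+1)/2}).$$

For the second assertion, take $\Omega_2$, $\Lambda=2$ and $\ell=r+2$. Then $\rho_2\le2^{n+2}\kappa^{n-1}$. The crosses $X(I)$ are chosen in advance, and each section needs at most $(s+T)^n$ further evaluations.

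**Theorem 3.** Put $c=(\alpha-k)/(3d)$. Let $\ell$ be the largest integer in $[1,r+2]$ with $D_\ell\le N^c$. It exists because $D_1=r\le N^c$. Put $\Lambda_*=(8D_\ell)^{1/(2\ell)}$.

If $\ell=r+2$, then $\Lambda_*\le2$. Otherwise let $t=1+r/(\ell+1)$. From
$$N^c<D_{\ell+1}\le(et)^{\ell+1}$$
we obtain $t-1<(\lambda/c)\ln(et)$, and so $t=O(\lambda\ln\lambda)$. Therefore
$$\Lambda_*^2\le8e(1+r/\ell)\le16et=O(\lambda\ln\lambda).$$

Apply Lemma 4 with $\Omega_1$ and $\Lambda=\min(\Lambda_*,\kappa)$. Then $\rho_1\le2n\Lambda_*\kappa^{n-1}$, which gives the stated error. Since $s+T=O(N^{2c}\log N)$, the number of evaluations is at most $N^\alpha$ for large $N$. ∎

### Lower bound for adaptive algorithms

We prove the lower bound of Theorem 1. Choose $z\in[N]^d$ uniformly, and let $h(x)$ count the coordinates in which $x$ agrees with $z$. Put $t=\sqrt K$ and
$$L_z(x)=-t^{h(x)-k},\qquad F_z(x)=\begin{cases}L_z(x),&h(x)>k,\\0,&h(x)\le k.\end{cases}$$

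The tensor $L_z$ has rank one. Each factor equals $t$ at one index and $1$ elsewhere, so it spans a $K$-flat subspace. Thus $\eta(F_z)\le1$. The minimum of $F_z$ is $-t^{d-k}$, and every other entry exceeds it by at least $\frac34t^{d-k}$.

Fix the algorithm's random choices and run it on the zero function. Its evaluations and its output form at most $q+1$ points, all independent of $z$. The probability that any of them has $h(x)>k$ is at most
$$(q+1)\binom d{k+1}N^{-k-1}.\tag{4}$$
Under the stated budget, this is at most $1/2$. Outside this event, the run on $F_z$ is identical and has error $t^{d-k}$. Averaging over the random choices, some $F_z$ causes this error with probability at least $1/2$. ∎

### Lower bound for non-adaptive algorithms

We prove the lower bound of Theorem 2. Split $[N]$ into sets $H$ and $H'$ of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$. Choose $z\in H^d$ uniformly and define $h$ as before. Put $t=\sqrt K/2\ge2$. For large $M$, let
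$$L_\pm(x)=\begin{cases}-Mt^{h(x)}e^{\pm(h(x)-k)/M},&x\in H^d,\\-Mt^d,&x\in(H')^d,\\0,&\text{otherwise}.\end{cases}$$

In mode $j$, the factor space is spanned by two vectors with disjoint supports. One is the indicator of $H'$. The other equals $te^{\pm1/M}$ at $z_j$ and $1$ on the rest of $H$. This space is $\max(3,2t^2e^{2/M})$-flat, so $L_\pm\in\mathcal L(2,K)$ for large $M$.

Obtain $F_\pm$ from $L_\pm$ by resetting the entries of $H^d$ with $h(x)\le k$ to $-Mt^{h(x)}$. As $M\to\infty$,
$$\|F_\pm-L_\pm\|_\infty\to\max_{0\le h\le k}(k-h)t^h=t^{k-1}.$$
For large $M$, we therefore have:

- $\eta(F_\pm)\le2t^{k-1}$;
- on $F_+$, every output other than $z$ has error at least $t^d/2$;
- on $F_-$, the output $z$ has error at least $t^d/2$.

The functions $F_+$ and $F_-$ differ only where $h(x)>k$. A set of $q$ points chosen in advance meets this region with probability at most
$$q\binom d{k+1}(2/N)^{k+1}\le\tfrac18.$$
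Choose the sign uniformly. If the region is missed, the output is independent of the sign. The error is thus below $t^d/2$ with probability at most $1/8+1/2<2/3$. It follows that
$$A_0(q)\ge\tfrac14t^{d-k+1}=2^{-(d-k+3)}K^{(d-k+1)/2}.\qquad∎$$

### Lower bound for matrices of large rank

We prove the lower bound of Theorem 3, where $d=2$, $1<\alpha<2$ and $r\le K\le N^{1/6}$. For bounded $\lambda$ it follows from Theorem 1, so assume that $\lambda$ exceeds a large constant depending on $\alpha$.

As in refs. 9 and 10, we use nearly orthogonal features. Here they must also produce a landscape with many tied minima, any one of which can be lowered while remaining close to $\mathcal L(r,K)$.

**Features.** Put
$$\gamma=\frac{2-\alpha}4,\qquad m=\Big\lfloor\frac r{400}\Big\rfloor,\qquad p=\sqrt{\frac{\gamma\ln N}m},\qquad N'=\Big\lfloor\frac N2\Big\rfloor.$$
Our assumption on $\lambda$ ensures $p\le1/2$ and $pm\ge16\ln N$. Let $B\in\{0,1\}^{N\times m}$ have independent Bernoulli($p$) entries in its first $N'$ rows $b_1,\dots,b_{N'}$, and zeros in the other rows. With probability $1-O(1/N)$,
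$$\tfrac12pm\le|b_i|^2\le2pm,\qquad\langle b_i,b_j\rangle\le6\ln N\ \ (i\ne j),\qquad B^\top B\succeq\tfrac14N'p\,\mathrm{Id}.\tag{5}$$
The first two statements follow from scalar Chernoff bounds. The third follows from (1) with $R=m$ and $\delta=1/2$, because $\mathbb E\,b_ib_i^\top\succeq(p/2)\mathrm{Id}$.

Two distinct random rows are orthogonal with probability $(1-p^2)^m\ge N^{-2\gamma}$. The fraction of orthogonal pairs lies in $[0,1]$, so it is at least $N^{-2\gamma}/2$ with probability at least $N^{-2\gamma}/2$. This exceeds the failure probability of (5). We can therefore fix $B$ satisfying (5) and having $\Omega(N^{2-2\gamma})$ orthogonal pairs among its first $N'$ rows.

By (5), the range of $B$ is $24m$-flat, and hence $(K/16)$-flat.

**Instances.** For each such pair $(i,j)$, put
$$F_{ij}=MBB^\top-e_ie_j^\top,$$
where $e_i$ now denotes a standard basis vector and $M$ is large. The $(i,j)$ entry is $-1$, and all other entries are non-negative.

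Choose the pair uniformly. A run on $MBB^\top$ with $N^\alpha$ evaluations queries or outputs it with probability $o(1)$, since $2-2\gamma>\alpha$. Otherwise the run on $F_{ij}$ is identical and has error at least $1$. It remains to show that $\eta(F_{ij})=O(1/\sqrt{\lambda K})$.

**A nearby low-rank matrix.** Let
$$\xi=b_i/|b_i|^2,\qquad\zeta=b_j/|b_j|^2,\qquad a=B\xi-e_i,\qquad a'=B\zeta-e_j.$$
The vectors $a$ and $a'$ are supported on the first $N'$ indices. By (5), their entries are bounded in absolute value by
$$\tau=12\sqrt{\ln N/(\gamma m)}.$$
Let $y$ be the indicator of the remaining indices, and put $\theta=4/\sqrt K\le\min(1,\tau)$. Define
$$L=M\Big(B-\frac{e_i\zeta^\top}M\Big)\Big(\mathrm{Id}+\frac{\xi\zeta^\top}M\Big)\Big(B-\frac{e_j\xi^\top}M\Big)^{\!\top}-(a+\theta y)(a'+\theta y)^\top.$$
Its rank is at most $m+1\le r$. The first product expands to
$$MBB^\top+aa'^\top-e_ie_j^\top+O(1/M).$$
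Hence
$$F_{ij}-L=\theta\,ya'^\top+\theta\,ay^\top+\theta^2yy^\top+O(1/M).$$
The three leading terms have disjoint supports. Thus $\|F_{ij}-L\|_\infty\le2\theta\tau$ for large $M$.

**Flatness.** The columns of $L$ lie in the span of $a+\theta y$ and the columns of $B-e_i\zeta^\top/M$. As $M\to\infty$, these $m+1$ vectors converge to a basis of
$$V=\operatorname{range}(B)+\operatorname{span}(\theta y-e_i).$$
Write $v\in V$ as $u+c(\theta y-e_i)$ with $u\in\operatorname{range}(B)$. The last $N-N'$ coordinates give $|c|\le\sqrt2\,\|v\|_2/\theta$. The first $N'$ coordinates give
$$\|u\|_2\le\|v\|_2+|c|/\sqrt N\le2\|v\|_2.$$
Therefore
$$\|v\|_\infty\le\tfrac14\sqrt K\,\|u\|_2+|c|\le0.9\sqrt K\,\|v\|_2.$$
By continuity, the column space of $L$ is $K$-flat for large $M$. The same argument applies to its row space, and one value of $M$ serves all the finitely many pairs.

Thus $\eta(F_{ij})\le2\theta\tau$, and
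$$A(N^\alpha)\ge\frac1{2\theta\tau}=\Omega\big(\sqrt{\lambda K}\big).\qquad∎$$
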